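# Estimating g-Leakage with Nearly the Fewest Possible Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many input-output samples are needed to estimate the $g$-vulnerability of an unknown system with $k$ observables, against an adversary with $d$ guesses. Romanelli, Chatzikokolakis, Palamidessi and Piantanida proved that $O(k\ln d/\varepsilon^2)$ samples give accuracy $\varepsilon$. With $L=\ln(ek)$, we show that

$$O\left(\frac{k}{\varepsilon^2}\min\left\{\ln\Big(1+\frac{\sqrt d}{L}\Big),\ \frac{\ln^2(1+\varepsilon d^{1/4})}{\varepsilon^2L}\right\}\right)$$

samples suffice for every gain function with values in $[0,1]$, whatever the number of secrets. We also prove lower bounds for all estimators. They determine the worst-case error up to a constant factor outside a transition range of $d$, and up to a factor $O((\ln\ln k)^5)$ inside it. At any small fixed accuracy there is no gap: the sample complexity has order $k\ln d\cdot\min\{1,\ln d/L\}$ for all $k$ and $d$. It is therefore sublinear in the number of observables exactly when $\ln d=o(\sqrt{\ln k})$.

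## 1 Introduction

The $g$-vulnerability [1] of a system is the expected gain of the best adversary who sees an output and then makes a guess about the secret. By varying the gain function $g$, one describes attacks with several tries, approximate guesses, or guesses about part of the secret. When the system cannot be analyzed, this quantity has to be estimated from input-output pairs, and the difficult case is that of many observables.

Romanelli et al. [18] gave distribution-free guarantees for this problem. Their method learns a guessing rule and evaluates it on fresh samples. With $k$ observables and $d$ guesses, the class $\mathcal H$ of all rules has $d^k$ elements. For $n$ samples split evenly between training and validation, their main theorem bounds the expected error by $O(|\mathcal H|/\sqrt n)$. Their tail bounds give the better order $\sqrt{k\ln d/n}$. We know of no smaller bound in the literature for general gain functions.

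An estimator, however, only has to report the value of the best attack. For two equally likely secrets and the identity gain, this is known to save a factor $\ln k$ in samples [11, 20]. Those results rest on polynomial approximation of $|p-q|$. A general gain function leads instead to the maximum of $d$ means, whose empirical versions have arbitrary and unknown correlations. In this paper we determine how much can be saved in that setting.

| Symbol | Description |
|---|---|
| $\mathcal X,\mathcal Y,\mathcal W$ | finite sets of secrets, observables and guesses |
| $k,\ d,\ n$ | numbers of observables, guesses ($d\ge2$) and samples |
| $L,\ \lambda$ | $\ln(ek)$ and $n/k$ |
| $m,\ K,\ z,\ \rho$ | the scales and the rate defined in (1) |
| $\nu,\ \mu$ | Poisson intensity at one observable, and its total mass |
| $\theta_w,\ \theta_S$ | gain of the guess $w$, and best gain in the set $S$ |

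*Table 1: Symbols.*

### 1.1 Our contribution

- We construct an estimator for every gain function (Theorem 1(a)). For $n\ge kL$, it replaces the factor $|\mathcal H|$ in the bound of [18] by $\sqrt{k\ln(1+\sqrt d/L)}$. For smaller $n$ it can gain more.
- We prove lower bounds for all estimators (Theorem 1(b)). For moderate $d$, the sample complexity has order $k\sqrt d/(\varepsilon^2L)$, with universal constants. For large $d$, it has order $\varepsilon^{-2}k\ln d\cdot\min\{1,\ln d/(\varepsilon^2L)\}$.
- We determine the sample complexity at fixed accuracy for all $k$ and $d$ (Corollary 2). It is of smaller order than the bound of [18] exactly when $d=k^{o(1)}$.

Optimality refers to the worst gain function with $d$ guesses, and a particular gain function may be easier. We make no claim about running time.

### 1.2 Related work

Black-box leakage estimation was first based on counting frequencies [3]. Cherubin et al. [4] used nearest-neighbor rules for the Bayes vulnerability, and [18] extended the learning approach to all gain functions. Issa et al. [8] bounded the sample complexity of maximal leakage.

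The closest statistical results concern two guesses. Valiant and Valiant [20] showed that estimating an $L_1$ distance to fixed accuracy takes order $k/\ln k$ samples. Jiao, Han and Weissman [11] obtained the error rate $\sqrt{k/(n\ln n)}$ for $n\gtrsim k/\ln k$ and $\ln n\lesssim\ln k$. Jiao et al. [10] contrasted this rate with that of learning a classifier. Our rate agrees with theirs at $d=2$. Koch et al. [12] recently applied polynomial approximation to the optimal value of a two-action Gaussian problem.

Our estimator uses several earlier ideas. Imitating a larger sample is the theme of [6, 14]. Lemma 3 is a constructive, multivariate form of the three-lines argument of Polyanskiy, Suresh and Wu [16, 17]. The recursion in Lemma 5 is adapted from the quantum search with faulty inputs of Høyer, Mosca and de Wolf [7]. We compose signed weights as in quasiprobability simulation [15], and we use a simple noisy bisection (cf. [5]).

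The lower bound follows the method of two priors [2, 22], including a change of measure from [22]. It also uses signed representations of exchangeable laws [9] and an estimate of the kind introduced by Lorentz for incomplete polynomials [13].

To our knowledge, two ingredients are new: the level-by-level extrapolation in Lemma 5 and the multiscale priors of Appendix C.1. Together they identify the factor $\sqrt d$ without logarithmic loss.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\asymp$ for equality up to such constants, with further dependence shown by a subscript. The norm of a measure is its total variation, so probability measures have norm 1.

### 2.1 Quantitative information flow

Let $P$ be the joint distribution of the secret and the observable, and let $g:\mathcal W\times\mathcal X\to[0,1]$. The posterior $g$-vulnerability is

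$$V_g=\sum_{y\in\mathcal Y}\max_{w\in\mathcal W}\sum_{x\in\mathcal X}g(w,x)P(x,y).$$

For gains in $[a,b]$, all errors below are multiplied by $b-a$. The $g$-leakage compares $V_g$ with the prior vulnerability, which is the case $k=1$ of the same formula.

The *bit gain function* has $\mathcal X=\{0,1\}^d$ and $g(w,x)=x_w$. The adversary wins by pointing to a position where the secret has a 1.

### 2.2 Poisson samples

A *Poisson sample of intensity* $\nu\in[0,\infty)^{\mathcal X}$ is a vector $N$ of independent counts $N_x\sim\mathrm{Poi}(\nu_x)$. If $\sum_i\alpha_i\le1$, assigning its points at random produces independent Poisson samples of intensities $\alpha_i\nu$. For $\phi\in\mathbb C^{\mathcal X}$, write $\phi^N=\prod_x\phi(x)^{N_x}$. Then

$$\mathbb E_\nu\,\phi^N=\exp\sum_x(\phi(x)-1)\nu_x .$$

We put

$$\mu=\sum_x\nu_x,\qquad \theta_w=\sum_xg(w,x)\nu_x,\qquad\theta_S=\max_{w\in S}\theta_w .$$

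Statistics and estimators may use independent randomness.

## 3 Estimating g-vulnerability: statistical bounds

### 3.1 Main definitions

An estimator $\widehat V$ knows $g$ and $\mathcal Y$, and receives $n$ i.i.d. pairs from $P$. The minimax error is

$$\mathcal R(k,d,n)=\sup_{\mathcal X,\,g}\ \inf_{\widehat V}\ \sup_P\ \mathbb E|\widehat V-V_g| .$$

With $\lambda=n/k$ and $L=\ln(ek)$, define

$$m=\max\{\lambda,\sqrt{\lambda L}\},\quad K=\min\{L,\sqrt{\lambda L}\},\quad z=\frac{\sqrt d}{K},\quad \rho^2=\min\Big\{1,\frac{\ln(1+z)}{m}\Big\}.\tag{1}$$

In the *dense* case $\lambda\ge L$, we have $m=\lambda$ and $K=L$. In the *sparse* case $\lambda<L$, we have $m=K=\sqrt{\lambda L}$. In both cases $mK=\lambda L$ and $K\le m$. The conditions $m\ge1$, $K\ge1$ and $n\ge k/L$ are equivalent.

### 3.2 Bounds on the estimation accuracy

**Theorem 1.** *Let $k,n\ge1$, $d\ge2$ and $0<\gamma\le1/2$.*

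*(a) For every gain function there is an estimator such that, for all $P$ and $t\ge0$,*

$$\mathbb P\Big(|\widehat V-V_g|>C\rho\,\big(1+t/\sqrt k\big)\Big)\le5e^{-t}.$$

*In particular, $\mathbb E|\widehat V-V_g|\le C\rho$.*

*(b) For the bit gain function, every estimator has $\mathbb P(|\widehat V-V_g|\ge\varepsilon_0)\ge1/3$ for some $P$, where*

$$\varepsilon_0^2=c\min\Big\{1,\ \frac zm,\ \frac1{m\ln^9(2d)}\Big\}.$$

*If $z\ge d^\gamma$, the same holds with $\varepsilon_0^2=c_\gamma\min\{1,(\ln d)/m\}$.*

*(c) We have $\mathcal R\asymp\rho$ if $z\le\ln^{-9}(2d)$, and $\mathcal R\asymp_\gamma\rho$ if $z\ge d^\gamma$. For all parameters,*

$$\frac{c\,\rho}{\ln^5(2L)}\le\mathcal R(k,d,n)\le C\rho .$$

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C.

### 3.3 Sample complexity

Let $n^\star(\varepsilon,\delta)$ be the least $n\ge1$ for which every gain function with $d$ guesses admits an estimator with $\sup_P\mathbb P(|\widehat V-V_g|>\varepsilon)\le\delta$. The next result is proved in Appendix D.

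**Corollary 2.** *Let $0<\varepsilon\le1$ and $\frac14e^{-\sqrt k}\le\delta\le\frac14$. Then*

$$n^\star\le C\,\frac{k}{\varepsilon^2}\min\left\{\ln\Big(1+\frac{\sqrt d}{L}\Big),\ \frac{\ln^2(1+\varepsilon d^{1/4})}{\varepsilon^2L}\right\}.\tag{2}$$

*Put $D=\min\{L,\varepsilon^{-2}\}$.*

*(i) If $\sqrt d\,\ln^{18}(2d)\le D$ and $\varepsilon\le c$, then $n^\star\asymp k\sqrt d/(\varepsilon^2L)$.*

*(ii) If $d\ge D^{2+\gamma}$ with $0<\gamma\le1$, and $\varepsilon\le c_\gamma$, then*

$$n^\star\asymp_\gamma\frac{k\ln d}{\varepsilon^2}\min\Big\{1,\frac{\ln d}{\varepsilon^2L}\Big\}.$$

*(iii) For fixed $\varepsilon\le c$ and all $k,d$, we have $n^\star\asymp_\varepsilon k\ln d\cdot\min\{1,\ln d/L\}$.*

## 4 From few samples to many via signed experiments

This section describes the estimator. It treats each observable separately and estimates $\theta_{\mathcal W}$ from a Poisson sample. The $k$ estimates are independent, so each may fluctuate by a small power of $k$. We use this freedom to reduce the bias.

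### 4.1 Signed experiments

A *signed experiment* with *share* $\alpha$ and *cost* at most $A$ is a finite family $(W_o)$ of real statistics of a Poisson sample of intensity $\alpha\nu$. The statistics do not depend on $\nu$, and they satisfy

$$\sum_oW_o=1,\qquad\sum_o|W_o|\le e^A,\qquad\mathbb E\,W_o\ge0\ \text{ for every }\nu .$$

Its *outcome* is a fictitious random variable that equals $o$ with probability $\mathbb EW_o$. We cannot observe the outcome, but $\sum_oW_of(o)$ is an unbiased estimator of $\mathbb Ef(\text{outcome})$.

Signed experiments compose adaptively. Suppose that for each $o$ we have a second experiment $(W^{(o)}_{o'})$, all of them on one subsample independent of the first. Then $(W_oW^{(o)}_{o'})$ is a signed experiment whose outcome has the law of the two-stage procedure. Shares add and costs add. Merging outcomes does not increase the cost. We may therefore analyze such procedures as ordinary randomized algorithms.

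The following lemma lets us imitate a sample $T$ times larger. Its bounds do not depend on $|\mathcal X|$.

**Lemma 3 (Extrapolation).** *Let $T>1$, $M>0$, and $|\phi(x)|=1$ for all $x$. There is a complex statistic $G[\phi]$, Borel in $\phi$, such that for every $\nu$,*

$$|G[\phi]|\le e^{TM},\qquad\big|\mathbb E_\nu G[\phi]-\mathbb E_{T\nu}\,\phi^N\big|\le e^{-M}.$$

### 4.2 Shortlisting the guesses

The first stage keeps $s$ guesses, one of which is nearly optimal.

**Proposition 4 (Shortlist).** *Let $m\ge1$ and $1\le s\le d$. There is a signed experiment with share $1/3$ and cost at most $L/16$ whose outcome is a set $S$ of $s$ guesses with*

$$\mathbb E[\theta_{\mathcal W}-\theta_S]\le C(\mu+\lambda)\sqrt{\ln(ed/s)/m}.$$

### 4.3 Searching the shortlist

The second stage locates $\sqrt{\theta_S}$ by bisection. Each step has cost proportional to $\sqrt s$, whatever the correlations between the guesses.

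**Lemma 5 (Threshold test).** *Let $|S|=s$, $r\ge0$, $\Delta>0$ and $0<\alpha\le1$. There is a signed experiment with share $\alpha$, cost at most $C\sqrt s/(\alpha\Delta^2)$, and outcomes "low" and "high", such that:*

- *if $\sqrt{\theta_S}\le r+\Delta$, the outcome is "low" with probability at least $3/4$;*
- *if $r+4\Delta\le\sqrt{\theta_S}\le r+5\Delta$, it is "high" with probability at least $3/4$.*

**Proposition 6 (Search).** *There is a universal $C_1\ge1$ with the following property. For $|S|=s$ and $\Delta>0$, some signed experiment with share $1/3$ and cost at most $C_1\sqrt s/\Delta^2$ has an outcome $\hat\theta$ satisfying*

$$\mathbb E|\hat\theta-\theta_S|\le C(\Delta\sqrt\mu+\Delta^2)\qquad\text{whenever }\mu\le n .$$

### 4.4 The estimator

**Algorithm 1.** Set $s=\min\{d,\lceil K^2\rceil\}$, $\Delta^2=16C_1\sqrt s/L$ and $R^2=3\ln(2dL)$.

1. Draw $n'\sim\mathrm{Poi}(n/2)$. If $n'>n$, return 0. Otherwise keep $n'$ pairs, group them by observable, and split each group at random into thirds.
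2. For each $y$, take the counts $N$ of the first third. Compute $\tilde r=\max_w(3\sum_xg(w,x)N_x)^{1/2}$ and the interval $I=[(\tilde r-R)_+^2,(\tilde r+R)^2]$.
3. On the other two thirds, compose Propositions 4 and 6. This gives weights $W_o$ and values $\hat\theta(o)$. Put $U_y=\sum_oW_o\,\mathrm{proj}_I(\hat\theta(o))$.
4. Return the projection of $\frac2n\sum_yU_y$ onto $[0,1]$.

*Estimation error.* Propositions 4 and 6 each contribute $O(\rho)$ to the bias. The total cost is at most $L/8$, and the projection onto $I$ keeps the fluctuations within the same order. Appendix B.5 gives the details.

## 5 Hard instances

We now take the bit gain function and assume $m\ge1$. For a distribution $p$ on $\{0,1\}^d$, let $v(p)=\max_w\mathbb E_pX_w-1/2$. We consider two cases, each with a target rate $\rho_0$:

- **(I)** $d=2$ or $\sqrt d\ln^9(2d)\le K$, with $\rho_0^2=z/m$;
- **(II)** $z\ge d^\gamma$, with $\rho_0^2=\min\{1,(\ln d)/m\}$.

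In case (II), constants may depend on $\gamma$.

The first lemma chooses the masses of the observables so that those seen more than $O(m)$ times reveal almost nothing.

**Lemma 7 (Masses).** *There are an integer $j$ with $m\le j\le Cm$ and a signed measure $\xi$ with $\|\xi\|=1$ such that, for $\bar\mu=\int\mu\,d|\xi|$,*

$$\operatorname{supp}\xi\subseteq[2\lambda,2L^2\bar\mu],\qquad\int\mu\,d\xi\ge\frac{\bar\mu}2,\qquad\sum_{i>j}\Big|\int\frac{e^{-\mu}\mu^i}{i!}\,d\xi\Big|\le e^{-2L}.$$

The next result hides a difference in vulnerability from $j$ samples.

**Proposition 8 (Priors).** *Assume (I) or (II), and let $j$ be as in Lemma 7. There are $\varepsilon\ge c\rho_0$ and priors $\omega_+,\omega_-$ on distributions $p$ such that*

$$\int v\,d(\omega_+-\omega_-)\ge c\varepsilon,\qquad\int v^2d\omega_\pm\le C\varepsilon^2,\qquad\Big\|\int p^{\otimes j}d(\omega_+-\omega_-)\Big\|\le Ce^{-2L}.$$

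## 6 Conclusion and future work

We have lowered the distribution-free sample bound for $g$-vulnerability and shown that little further improvement is possible in the worst case.

We have not determined the exact order of the error when $\ln^{-9}(2d)<z<d^{o(1)}$. There our bounds may differ by the factor $\ln^5(2L)$. It also remains to make the estimator computationally practical, and to find the optimal rate for each individual gain function.

## References

1. M. Alvim, K. Chatzikokolakis, C. Palamidessi, G. Smith. Measuring information leakage using generalized gain functions. CSF 2012.
2. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
3. K. Chatzikokolakis, T. Chothia, A. Guha. Statistical measurement of information leakage. TACAS 2010.
4. G. Cherubin, K. Chatzikokolakis, C. Palamidessi. F-BLEAU: fast black-box leakage estimation. IEEE S&P 2019.
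5. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
6. Y. Hao, A. Orlitsky, A. T. Suresh, Y. Wu. Data amplification: a unified and competitive approach to property estimation. NeurIPS 2018.
7. P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. arXiv:quant-ph/0304052.
8. I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. arXiv:1807.07878.
9. S. Janson, T. Konstantopoulos, L. Yuan. On a representation theorem for finitely exchangeable random vectors. J. Math. Anal. Appl., 2016.
10. J. Jiao, Y. Han, I. Fischer-Hwang, T. Weissman. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
11. J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. arXiv:1705.00807.
12. B. Koch, W. Chou, A. Bibaut, N. Kallus. Policy learning with weak signals. arXiv:2610.10167.
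13. G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, 1977.
14. A. Orlitsky, A. T. Suresh, Y. Wu. Estimating the number of unseen species: a bird in the hand is worth $\log n$ in the bush. arXiv:1511.07428.
15. H. Pashayan, J. Wallman, S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. Phys. Rev. Lett., 2015.
16. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.
17. Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
18. M. Romanelli, K. Chatzikokolakis, C. Palamidessi, P. Piantanida. Estimating g-leakage via machine learning. CCS 2020; arXiv:2005.04399.
19. G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.
20. G. Valiant, P. Valiant. The power of linear estimators. FOCS 2011.
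21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
22. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

## A Auxiliary results

**Lemma 9.** *Let $N$ have intensity $t\nu$, and let $Z_w=t^{-1}\sum_xg(w,x)N_x$. Then $\mathbb P(|\sqrt{Z_w}-\sqrt{\theta_w}|\ge u)\le2e^{-tu^2}$ for $u\ge0$.*

*Proof.* Convexity gives $e^{\beta g}-1\le g(e^\beta-1)$ for real $\beta$. For a threshold $b$, apply Chernoff's bound with $e^\beta=\sqrt{b/\theta_w}$. Since $\beta\ge1-e^{-\beta}$, the exponent is at most

$$t[\theta_w(e^\beta-1)-\beta b]\le-t(\sqrt b-\sqrt{\theta_w})^2 .$$

This covers both tails. The case $b=0$ follows by a limit, and $\theta_w=0$ is trivial. ∎

We also use three classical facts.

**Laguerre polynomials** [19, (5.1.16), (7.21.3)]. The Laguerre polynomials satisfy $\mathrm{La}_0=1$ and $|\mathrm{La}_i(T)|\le e^{T/2}$ for $T\ge0$. If $i\sim\mathrm{Poi}(u)$, then $\mathbb E\,\mathrm{La}_i(T)=\mathsf J_0(2\sqrt{Tu})$. The Bessel function $\mathsf J_0$ satisfies

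$$c\min\{1,u\}\le1-\mathsf J_0(2\sqrt u)\le2 .$$

Indeed, $\mathsf J_0(2\sqrt u)=1-u+O(u^2)$, $|\mathsf J_0|<1$ on $(0,\infty)$, and $\mathsf J_0$ vanishes at infinity.

**Carlson–Beurling inequality.** If $\psi,\psi'\in L^2(\mathbb R)$, then $\psi(u)=\int e^{iu\tau}\varrho(\tau)\,d\tau$ with $\|\varrho\|_1^2\le\|\psi\|_2\|\psi'\|_2$.

**Bernstein–Walsh inequality.** A polynomial $q$ of degree at most $\ell$ satisfies $|q(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^\ell\,\max_{[-1,1]}|q|$ for all $\zeta\in\mathbb C$.

## B Proofs for the upper bound

### B.1 Proof of Lemma 3

If $\phi(x)\ne1$, write $2/(1-\phi(x))=1+i\beta_x$, where $\beta_x$ is real, and put

$$\phi_\zeta(x)=1-\frac2{\zeta+i\beta_x/T}.$$

If $\phi(x)=1$, put $\phi_\zeta(x)=1$. Then:

- $\operatorname{Re}\phi_\zeta\le1$ for $\operatorname{Re}\zeta>0$;
- $|\phi_\zeta|=1$ for $\operatorname{Re}\zeta=1$;
- $\phi_{1/T}-1=T(\phi-1)$.

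Hence the function

$$F(\zeta)=e^{M(T\zeta-1)}\exp\sum_x(\phi_\zeta(x)-1)\nu_x$$

is bounded and analytic on the strip $0<\operatorname{Re}\zeta<1$. It is continuous up to the boundary except at finitely many points, and $F(1/T)=\mathbb E_{T\nu}\phi^N$.

This value is the integral of $F$ against the harmonic measure $\mathrm{hm}$ of the strip at $1/T$. The line $\operatorname{Re}\zeta=0$ contributes at most $e^{-M}$ in modulus. The contribution of the other line is the expectation under $\nu$ of

$$G[\phi]=\int_{\operatorname{Re}\zeta=1}e^{M(T\zeta-1)}\phi_\zeta^N\,\mathrm{hm}(d\zeta),$$

and $|G[\phi]|\le e^{TM}$. ∎

### B.2 Proof of Proposition 4

We may assume $\mu>0$. Let $\bar m=\lceil m\rceil\le2m$. We first build an experiment with share $1/(3\bar m)$ that either fails or draws a secret from $\nu/\mu$.

Let $N$ be its counts and $i=\sum_xN_x$. In the dense case, put $h(i)=\mathbf 1\{i\ge1\}$. In the sparse case, put $h(i)=(1-\mathrm{La}_i(T))/2$ with $T=L/(8\bar m)$. In both cases $h(0)=0$. Define

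$$W_x=h(i)N_x/i\quad(\text{zero if }i=0),\qquad W_{\rm fail}=1-h(i).$$

Then $\mathbb EW_x=p\nu_x/\mu$, where $p=\mathbb Eh(i)$. We have $c\min\{1,\mu/\lambda\}\le p\le1$. This is immediate in the dense case. In the sparse case it follows from Appendix A, because $T\mu/(3\bar m)\ge\mu/(96\lambda)$.

The cost is zero in the dense case. In the sparse case it is at most $T/2$, since $|h|+|1-h|=\max\{1,|\mathrm{La}_i(T)|\}$.

Compose $\bar m$ copies, at total cost at most $L/16$. The outcome contains $b\sim\mathrm{Bin}(\bar m,p)$ i.i.d. secrets from $\nu/\mu$. Let $S$ consist of the $s$ guesses with the largest total gain on them, with ties broken by a fixed rule.

Let $w^*$ be an optimal guess, and put $\Lambda=(\theta_{\mathcal W}-\theta_S)/\mu\le1$. If $\Lambda>t>0$, every member of $S$ has mean gain more than $t$ below that of $w^*$, and empirical gain at least that of $w^*$. Hoeffding's and Markov's inequalities give

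$$\mathbb P(\Lambda>t\mid b)\le(d/s)e^{-bt^2/2}.$$

Integrating, $\mathbb E[\Lambda^2\mid b]\le4\ln(ed/s)/(b+1)$. The claim follows from $\mathbb E(b+1)^{-1}\le1/(\bar mp)$ and $\mu/\sqrt p\le C(\mu+\lambda)$. ∎

### B.3 Proof of Lemma 5

**An ideal test.** Let $J$ be the least integer with $4^J\ge20s$. Suppose for now that we have independent Poisson samples $N^1,\dots,N^J$ of intensities $t_\ell\nu$, where $t_\ell=5\ell/\Delta^2$. Put $Z_{\ell w}=t_\ell^{-1}\sum_xg(w,x)N^\ell_x$.

Let $\psi$ be the trapezoid that equals 1 on $[(r+3\Delta)^2,(r+6\Delta)^2]$ and has support $[(r+2\Delta)^2,(r+7\Delta)^2]$. Define

$$\bar\psi_\ell=\frac1s\sum_{w\in S}\prod_{i\le\ell}\psi(Z_{iw}),\qquad q_0=1,\qquad q_\ell=q_{\ell-1}\big(1-4^{\ell-1}q_{\ell-1}\bar\psi_\ell\big).$$

Write $a_\ell=4^{\ell-1}q_{\ell-1}\bar\psi_\ell$. We have $a_1\in[0,1]$, $0\le\bar\psi_{\ell+1}\le\bar\psi_\ell$, and $4^\ell q_\ell\bar\psi_\ell=4a_\ell(1-a_\ell)$. By induction, all $a_\ell$ and $q_\ell$ lie in $[0,1]$, and $4^Jq_J\bar\psi_J\le1$.

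In the low case, Lemma 9 gives $\mathbb E\bar\psi_\ell\le2e^{-5\ell}$. Hence $1-\mathbb Eq_J\le\sum_\ell4^{\ell-1}\cdot2e^{-5\ell}<0.1$.

In the high case, the best $w\in S$ has $\psi(Z_{\ell w})=1$ for all $\ell$, except with probability at most $\sum_\ell2e^{-5\ell}<0.02$. On that event $\bar\psi_J\ge1/s$, so $q_J\le1/20$. Hence $\mathbb Eq_J<0.1$.

**Fourier norms.** For a function of an integer vector of the form $f(N)=\int\phi^Nd\varrho(\phi)$, with $\varrho$ a complex measure on the torus, put $\|f\|_*=\|\varrho\|$. The measure is unique, and the norm is submultiplicative. Our formulas make sense for all integer vectors, including those with negative entries.

The shorter ramp of $\psi$ has length $b=\Delta(2r+5\Delta)$, and its support has length at most $9b$. Thus $\|\psi\|_2^2\|\psi'\|_2^2\le18$, and the Carlson–Beurling inequality gives $\|\psi(Z_{\ell w})\|_*\le3$.

Fix $N^1,\dots,N^{i-1}$, and regard everything as a function of $N^i,\dots,N^J$. Let $b_\ell=\max\{1,\|q_\ell\|_*\}$. Then $b_{i-1}=1$ and $\|\bar\psi_\ell\|_*\le3^\ell$, so $b_\ell\le12^\ell b_{\ell-1}^2$. Therefore

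$$\ln\|q_J\|_*\le\ln12\sum_{\ell\ge i}\ell\,2^{J-\ell}\le10\,i\,2^{J-i},\tag{3}$$

uniformly in the fixed samples.

**Simulation.** Give level $\ell$ a subsample with share $\alpha_\ell=\alpha/(2\ell^2)$. Put

$$T_\ell=\frac{t_\ell}{\alpha_\ell}=\frac{10\ell^3}{\alpha\Delta^2},\qquad M_\ell=15\,\ell\,2^{J-\ell}.$$

The levels with $T_\ell\le1$ form an initial segment $\ell<\ell_0$. For these, we obtain $N^\ell$ by thinning. If this covers all levels, take $W_{\rm low}=q_J$ and $W_{\rm high}=1-q_J$, at cost zero.

Otherwise, condition on the samples with $\ell<\ell_0$, and let $\varrho$ represent $q_J$ as a function of the remaining ones. Let $G_\ell$ be the statistic of Lemma 3 on subsample $\ell$, with parameters $T_\ell,M_\ell$. Set

$$Q=\int\prod_{\ell\ge\ell_0}G_\ell[\phi_\ell]\;d\varrho(\phi_{\ell_0},\dots,\phi_J).$$

Write $e_\ell=\mathbb E\phi_\ell^{N^\ell}$ and $e'_\ell=\mathbb EG_\ell[\phi_\ell]$. Telescoping gives

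$$\mathbb EQ-\mathbb Eq_J=\sum_{i\ge\ell_0}\int\Big(\prod_{\ell_0\le\ell<i}e_\ell\Big)(e'_i-e_i)\Big(\prod_{\ell>i}e'_\ell\Big)d\varrho .$$

In term $i$, write the first product as the expectation of $\prod_{\ell_0\le\ell<i}\phi_\ell^{N^\ell}$. For fixed values of these samples, multiply $\varrho$ by this character and take the marginal on $(\phi_i,\dots,\phi_J)$. The resulting measure represents $q_J$ with $N^1,\dots,N^{i-1}$ fixed, so (3) bounds its norm. Consequently,

$$|\mathbb EQ-\mathbb Eq_J|\le\sum_ie^{10i2^{J-i}-M_i}\prod_\ell(1+e^{-M_\ell})<0.01 .$$

Take $W_{\rm low}=(\operatorname{Re}Q+0.01)/1.02$ and $W_{\rm high}=1-W_{\rm low}$. For every $\nu$, the mean of $W_{\rm low}$ lies in $[0,1]$. It exceeds $3/4$ in the low case and is below $1/4$ in the high case.

Finally, let $A=\sum_{\ell\ge\ell_0}T_\ell M_\ell$. Then $15\le A\le C\sqrt s/(\alpha\Delta^2)$. By (3) and Lemma 3, $|Q|\le e^{2A}$. Hence $|W_{\rm low}|+|W_{\rm high}|\le e^{3A}$. ∎

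### B.4 Proof of Proposition 6

Let $\Delta_i=(5/4)^i\Delta$, and choose $i_0\ge1$ with $5\Delta_{i_0}\ge\sqrt n$. Start from $[0,5\Delta_{i_0}]$ and run the stages $i=i_0,\dots,1$.

At stage $i$, the current interval is $[r,r+5\Delta_i]$. Take the majority of $8i+1$ tests from Lemma 5, each with width $\Delta_i$ and share $1/(45i^3)$. Keep the lower four fifths of the interval on "low", and the upper four fifths on "high".

The shares sum to less than $1/3$. The total cost is at most $C\sqrt s\sum_ii^4/\Delta_i^2\le C_1\sqrt s/\Delta^2$.

If the interval contains $\sqrt{\theta_S}$ before stage $i$, it loses that point at stage $i$ with probability at most $e^{-i}$, by Hoeffding's inequality. In that event, the final left endpoint $\hat r$ is still within $5\Delta_i$ of $\sqrt{\theta_S}$. Hence

$$\mathbb E(\hat r-\sqrt{\theta_S})^2\le25\Delta^2\Big(1+\sum_{i\ge1}e^{-i}(25/16)^i\Big)\le C\Delta^2 .$$

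Take $\hat\theta=\hat r^2$ and use $\theta_S\le\mu$. ∎

### B.5 Proof of Theorem 1(a)

If $m<1$ or $\ln(1+z)\ge m$, then $\rho\ge c$ and a constant estimator suffices. So assume $m\ge1$ and $\rho^2=\ln(1+z)/m<1$.

First suppose that $n'$ pairs are always available in Algorithm 1. The groups are then independent Poisson samples of intensities $\frac n2P(\cdot,y)$. Let $\mu_y$ be their masses and $\theta_y^*$ their optimal gains. Then $\sum_y\mu_y=n/2$ and $\sum_y\theta_y^*=nV_g/2$.

**Bias.** Put $\Xi_y=(|\tilde r-\sqrt{\theta^*_y}|-R)_+$. Lemma 9 and a union bound give $\mathbb P(\Xi_y>u)\le L^{-1}e^{-u^2/3}$. Thus $\mathbb E\Xi_y^2\le3/L\le\Delta^2$. Also,

$$|\mathrm{proj}_I(\hat\theta)-\theta_y^*|\le|\hat\theta-\theta_y^*|+\Xi_y(2\sqrt{\mu_y}+\Xi_y).$$

If $s=d$, shortlisting loses nothing. Otherwise $z>1$ and $\ln(ed/s)\le C\ln(1+z)$. Since $I$ is independent of the weights, Propositions 4 and 6 give

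$$|\mathbb EU_y-\theta_y^*|\le C\big(\rho(\mu_y+\lambda)+\Delta\sqrt{\mu_y}+\Delta^2\big).$$

Moreover, $\Delta^2/\lambda=16C_1\sqrt s/(mK)\le C\min\{z,1\}/m\le C\rho^2$. Summing and applying Cauchy–Schwarz, we obtain $\frac2n\sum_y|\mathbb EU_y-\theta^*_y|\le C\rho$.

**Fluctuations.** The weights sum to 1 and have total modulus at most $e^{L/8}$. Hence

$$|U_y-\theta_y^*|\le e^{L/8}\big(2\sqrt{\mu_y}\,(2R+\Xi_y)+(2R+\Xi_y)^2\big).$$

So $U_y-\theta^*_y$ is the sum of a variable with sub-Gaussian norm at most $Ce^{L/8}R\sqrt{\mu_y}$ and one with subexponential norm at most $Ce^{L/8}R^2$. Apply the Hoeffding and Bernstein inequalities for such variables [21, Theorems 2.6.2 and 2.8.1]. With probability at least $1-4e^{-t}$,

$$\frac2n\Big|\sum_y(U_y-\mathbb EU_y)\Big|\le\frac{Ce^{L/8}}n\Big(R\sqrt{nt}+R^2(\sqrt{kt}+t)\Big).$$

By concavity, $\ln(1+z)\ge\ln(1+\sqrt d/L)\ge(\ln d)/(2L)$. Since $m\le\lambda L$, it follows that $R^2\le CL\ln d\le CL^3\lambda\rho^2$. Also $e^{L/8}L^3\le Ck^{1/4}$. The right side above is therefore at most

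$$Ck^{1/4}\rho\big(\sqrt{t/k}+t/k\big)\le C\rho\,(1+t/\sqrt k).$$

**Fixed sample size.** We have $\mathbb P(n'>n)\le e^{-n/6}$, which proves the claim for $t\le n/6$. For larger $t$, use $\rho^2\ge c/(mK)=ck/(nL)$ and $n\ge k/L$. They give $\rho t/\sqrt k\ge c\sqrt k/L\ge c$. The claim then holds for large $C$, because the error is at most 1. ∎

## C Proofs for the lower bound

In C.1 and C.2, $j$ is the integer of Lemma 7, which is proved independently in C.3.

### C.1 A family of priors

**Lemma 10.** *Assume (I) or (II), and let $B$ exceed a sufficiently large constant. There are priors $\Pi_\alpha$, $\alpha\in\mathbb R$, and numbers $h>0$, $\varepsilon\ge c\rho_0/\sqrt B$ and $\Gamma\ge BKh$ with the following properties. The constants $c,C$ do not depend on $B$.*

*(i) The function $F(\alpha)=\int v\,d\Pi_\alpha$ satisfies $F(\pm h)\ge\varepsilon$ and $F(0)\le\varepsilon/2$. Also $\int v^2d\Pi_\alpha\le C\varepsilon^2(1+\alpha^2/h^2)$.*

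*(ii) For every $f:\mathcal X^j\to[-1,1]$, the function $H(\alpha)=\int\mathbb E_{p^{\otimes j}}f\,d\Pi_\alpha$ is a trigonometric polynomial with real frequencies, and $|H|\le e$ on $|\operatorname{Im}\alpha|\le\Gamma$.*

*Proof.* **A building block.** For $\kappa\ge1$, define

$$\Phi_\kappa(\zeta)=\exp\big\{-\kappa\big(2\sqrt\zeta+\sqrt{1-\zeta}+\sqrt\zeta\sqrt{1-\zeta}-1\big)\big\}$$

on the upper half-plane, with principal roots, and extend it continuously to $\mathbb R$. Put $\Psi_\kappa(x)=\exp\{-\kappa(2\sqrt{x_+}+\sqrt{(1-x)_+}-1)\}$. Then

$$|\Phi_\kappa(x+iy)|\le e^{-\kappa y}\,\Psi_\kappa(x)\qquad(y\ge0).\tag{4}$$

To see this, use $(\operatorname{Re}\sqrt u)^2=(|u|+\operatorname{Re}u)/2$. This is at least $(\operatorname{Re}u)_+$, and it does not decrease when a positive number is added to $u$. Now $\sqrt\zeta\sqrt{1-\zeta}$ is the principal root of $1/4+(-i(\zeta-1/2))^2$. Its real part is therefore at least $y$.

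Direct inspection shows that $\Phi_\kappa>0$ on $[0,1]$, and that

$$e^{-3\kappa\sqrt x}\le|\Phi_\kappa(x)|\le e^{-\kappa\sqrt x}\ \ (x\ge0),\qquad|\Phi_\kappa(x)|\le e^{-\kappa\sqrt{|x|}/3}\ \ (|x|\ge1).\tag{5}$$

Also $\int\Psi_\kappa\le6$ and $\int x^2\Psi_\kappa\le C$.

**The scales.** We will choose integers $\kappa_0\ge128$ and $J\ge0$, and a number $a>0$. Put

$$\kappa_{\ell+1}=\kappa_\ell^2,\qquad a_\ell=a\kappa_\ell^3,\qquad\Gamma=\frac1{8ja^2}.$$

The choices will satisfy

$$a_J\le1,\qquad\Gamma\ge\kappa_J^4\ln d.\tag{6}$$

For $0\le\ell\le J$, define

$$\sigma_\ell(t)=\frac{2^{-\ell}}{12a_\ell}\operatorname{Re}\Phi_{\kappa_\ell}(t/a_\ell),\qquad\varphi_\ell(t)=\frac{2^{-\ell}}{12a_\ell}|\Phi_{\kappa_\ell}(t/a_\ell)|,\qquad u_\ell(\alpha)=\sin^2(\alpha/\kappa_\ell^4).$$

Then $\sum_\ell\int\varphi_\ell\le1$. Moving the contour upward and using (4) gives $\int\sigma_\ell=0$.

Let $\pi_*$ be the probability measure with density $\sum_\ell\varphi_\ell$ outside $[0,a_J]$ and its remaining mass at 0. Set

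$$\pi_\alpha=\pi_*+\sum_{\ell=0}^Ju_\ell(\alpha)\sigma_\ell(t)\,dt .$$

**Positivity.** Outside $[0,a_J]$, the density of $\pi_*$ dominates the perturbation. On $[0,a_0]$, every $\sigma_\ell$ is positive.

Now let $t\in[a_\ell,a_{\ell+1}]$ with $\ell<J$, so that $\sigma_i(t)=\varphi_i(t)$ for $i>\ell$. For $i\le\ell$, (5) and $\kappa_i\ge128$ give

$$\frac{\varphi_{i+1}(t)}{\varphi_i(t)}\ge\frac{\exp\big((\kappa_i-3\sqrt{\kappa_i})\sqrt{t/a_i}\big)}{2\kappa_i^3}\ge\frac{e^{\kappa_i/2}}{2\kappa_i^3}\ge2\kappa_i^8 .$$

The inequality $|\sin bx|\le b|\sin x|$ for positive integers $b$ gives $u_i\le\kappa_i^8u_{i+1}$. Hence $u_{i+1}\varphi_{i+1}\ge2u_i\varphi_i$ at $t$, and so $\sum_{i\le\ell}u_i\varphi_i\le u_{\ell+1}\varphi_{\ell+1}$. Thus $\pi_\alpha$ is a probability measure.

To define $\Pi_\alpha$, draw $t_1,\dots,t_{d-1}$ independently from $\pi_\alpha$. Let $p$ have independent bits with means $(1+\sin t_w)/2$, and a fair last bit. Then $v(p)=\frac12\max_{w<d}(\sin t_w)_+$.

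**Analytic continuation.** Let $\tilde f(t)$ be the mean of a $[-1,1]$-valued function of $j$ independent bits, each with mean $b(t)=(1+\sin t)/2$. Since $|b|+|1-b|=\cosh y$ at $t+iy$, we have $|\tilde f(t+iy)|\le e^{jy^2/2}$. Moving the contour to height $y=\kappa_\ell/(ja_\ell)$ and using (4) gives

$$\Big|\int\tilde f\sigma_\ell\Big|\le2^{-\ell-1}e^{-4\Gamma/\kappa_\ell^4}.$$

Let $Q_\alpha$ be the law of the $j$ observations of one bit $w<d$. It is affine in the $u_\ell$, and $|u_\ell|\le e^{2\Gamma/\kappa_\ell^4}$ on the strip $|\operatorname{Im}\alpha|\le\Gamma$. By (6), its continuation satisfies $\|Q_\alpha\|\le1+1/d$ there. The law of all observations is the product of $Q_\alpha^{\otimes(d-1)}$ with a fixed probability measure. This proves (ii).

**Moments.** The ratio $\kappa_\ell/\sqrt{a_\ell}$ decreases with $\ell$. So (5) gives

$$\int_{|t|>a_J}t^2\sum_\ell\varphi_\ell\le Ca^2\kappa_J^9e^{-\kappa_J/3}\le Ca^2e^{-\kappa_J/4}.\tag{7}$$

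The function $(\sin t)_+$ vanishes on $[-a_J,0]$ and is at most $|t|$. Moreover, $u_\ell\le\alpha^2\kappa_\ell^{-8}$ and $\int t^2\varphi_\ell\le C2^{-\ell}a^2\kappa_\ell^6$. Bounding the maximum by a sum, we get

$$\int v^2d\Pi_\alpha\le Ca^2d\,\big(e^{-\kappa_J/4}+\alpha^2\big).\tag{8}$$

For $0<\beta\le1/2$, consider the event that some $t_w$ lies in $[\beta a_0,2\beta a_0]$. By (5), it yields

$$F(\alpha)\ge c\beta a_0\min\big\{1,\ d\beta\,u_0(\alpha)\,e^{-3\kappa_0\sqrt{2\beta}}\big\}.\tag{9}$$

In both cases below, we first fix a large constant $C_0\ge128$ and then take $B$ large.

**Case (I).** Take $\kappa_0=128$, and let $J$ be the first index with $\kappa_J\ge C_0\ln(2d)$. Then $\kappa_J\le C_0^2\ln^2(2d)$. Take $h=d^{-1/2}$ and $a^2=z/(8jB)$, so that $\Gamma=BKh$. Since $j\ge K\ge c\sqrt d\ln^9(2d)$, condition (6) holds for large $B$.

With $\beta=1/2$, (9) gives $F(\pm h)\ge ca=:\varepsilon$. For large $C_0$, (8) gives the rest of (i).

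**Case (II).** Take $J=0$ and $\kappa_0=\lceil C_0\ln(2d)\rceil\le4C_0\ln d$. Choose

$$a_0^2=\min\Big\{1,\frac{\kappa_0}{8Bj}\Big\},\qquad h=\kappa_0^4d^{\gamma-1/2},\qquad\beta=\frac{\gamma^2}{72C_0^2}.$$

Then $\Gamma\ge B\kappa_0^5$. This gives (6), and also $\Gamma\ge BKh$ because $K\le d^{1/2-\gamma}$.

We have $u_0(h)\ge d^{2\gamma-1}/2$ and $3\kappa_0\sqrt{2\beta}\le2\gamma\ln d$. So (9) gives $F(\pm h)\ge c\beta^2a_0=:\varepsilon$. By (8), $F(0)\le Ca_02^{-C_0/8}$, which is at most $\varepsilon/2$ for large $C_0=C_0(\gamma)$.

Finally, the density of $\pi_\alpha$ outside $[0,a_0]$ is at most $2\varphi_0$. Hence (7) gives $\int v^2d\Pi_\alpha\le Ca_0^2\le C_\gamma\varepsilon^2$. ∎

### C.2 Proof of Proposition 8

Fix an even real Schwartz function $\chi$ whose Fourier transform $\hat\chi$ equals 1 on $[-1,1]$. Let $\chi_\tau(\alpha)=\tau\chi(\tau\alpha)$, and put

$$\eta_0=\delta_h+\delta_{-h}-2\delta_0,\qquad\eta=\eta_0-\eta_0*\chi_\tau,\qquad\omega=\int\Pi_\alpha\,d\eta(\alpha).$$

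For $\tau h\le1$, we have $|\eta_0*\chi_\tau(\alpha)|\le Ch^2\tau^3(1+\tau|\alpha|)^{-4}$. Lemma 10(i) gives $|F(\alpha)|\le C\varepsilon(1+|\alpha|/h)$, and so $\int F\,d\eta\ge\varepsilon-C\varepsilon\tau h$. Choose $\tau=c/h$ with $c$ small. Then $\omega$ has total mass zero, and

$$\|\omega\|\le C,\qquad\int v\,d\omega\ge\varepsilon/2,\qquad\int v^2d|\omega|\le C\varepsilon^2.\tag{10}$$

Let $H$ be as in Lemma 10(ii). The function $H-H*\chi_\tau$ is obtained from $\frac12(H(\cdot+i\Gamma)+H(\cdot-i\Gamma))$ by a Fourier multiplier. After dilation by $\tau$, this multiplier is

$$\mathcal M(u)=\frac{1-\hat\chi(u)}{\cosh(\tau\Gamma u)} .$$

It vanishes on $[-1,1]$. For $\tau\Gamma\ge1$, its kernel has $L^1$ norm at most $C(\|\mathcal M\|_1+\|\mathcal M''\|_1)\le Ce^{-\tau\Gamma/2}$. Now $\int H\,d\eta=\int(H-H*\chi_\tau)\,d\eta_0$ and $\tau\Gamma\ge cBK$. Hence

$$\Big\|\int p^{\otimes j}d\omega\Big\|\le Ce^{-cBK}.\tag{11}$$

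In the dense case $K=L$, and a large constant $B$ makes this at most $Ce^{-2L}$.

In the sparse case we remove the discrepancy entirely. The symmetrization of a point mass at $(x_1,\dots,x_j)\in\mathcal X^j$ equals

$$\frac1{j!}\sum_{A\subseteq\{1,\dots,j\}}(-1)^{j-|A|}\Big(\sum_{i\in A}\delta_{x_i}\Big)^{\otimes j}.$$

This is a signed mixture of laws $p^{\otimes j}$ with total weight at most $2^jj^j/j!\le(2e)^j$. The measure in (11) is symmetric. It therefore equals $\int p^{\otimes j}d\omega'$ for some $\omega'$ with $\|\omega'\|\le C(2e)^je^{-cBK}$.

Here $j\le CK$, $K\ge1$ and $\varepsilon^2\ge c/(BK^2)$. So a large constant $B$ gives $\|\omega'\|\le\varepsilon^2$. Replace $\omega$ by $\omega-\omega'$. The left side of (11) is now zero, and in particular the total mass is still zero. Since $|v|\le1/2$ and $\varepsilon\le1/2$, (10) still holds with $\varepsilon/4$ in place of $\varepsilon/2$.

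In both cases, (10) and Cauchy–Schwarz give $\|\omega\|\ge c$. Let $\omega_\pm$ be the normalized positive and negative parts of $\omega$. ∎

### C.3 Proof of Lemma 7

In the dense case, take $\xi=\delta_{2\lambda}$ and $j=\lceil12\lambda\rceil$. The Poisson tail is at most $2^{-j}\le e^{-2L}$.

In the sparse case, let $I=[2\lambda,4L]$. Let $\mathcal F$ be the convex set of finite sums

$$f(\mu)=\sum_{i\ge j}c_i\frac{e^{-\mu}\mu^i}{i!},\qquad c_i\in[-e^{3L},e^{3L}].$$

We claim that $\sup_I|f-1|\ge1/2$ for all $f\in\mathcal F$, if $j=\lceil C'm\rceil$ with $C'$ large.

Suppose not. On the circle $|\zeta|=8L$ we have $|f|\le e^{19L}$. So the Taylor polynomial $q$ of $f$ of degree $\lceil30L\rceil$ is within $1/4$ of $f$ on $I$. Thus $|q|\le2$ on $I$ and $q(2\lambda)\ge1/4$.

The affine map from $I$ onto $[-1,1]$ sends the circle $|\zeta|=4\lambda$ to within $6\lambda/L$ of $-1$. By the Bernstein–Walsh inequality, $|q|\le2e^{CL\sqrt{\lambda/L}}=2e^{Cm}$ on that circle. Since $q$ vanishes to order at least $j$ at 0, the Schwarz lemma gives $q(2\lambda)\le2^{1-j}e^{Cm}$. This is a contradiction for large $C'$.

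By the Hahn–Banach theorem, some signed measure $\xi_1$ on $I$ with $\|\xi_1\|=1$ satisfies $\int d\xi_1-\sup_{\mathcal F}\int f\,d\xi_1\ge1/2$. Hence

$$\int d\xi_1\ge\frac12,\qquad\sum_{i\ge j}\Big|\int\frac{e^{-\mu}\mu^i}{i!}\,d\xi_1\Big|\le\frac{e^{-3L}}2 .$$

Put $\bar\mu=(\int\mu^{-1}d|\xi_1|)^{-1}\in I$ and $d\xi=(\bar\mu/\mu)\,d\xi_1$. Then $\|\xi\|=1$, $\int\mu\,d|\xi|=\bar\mu$ and $\int\mu\,d\xi\ge\bar\mu/2$. The sum over $i>j$ is at most $2Le^{-3L}\le e^{-2L}$. Finally, $4L\le2L^2\bar\mu$ because $\lambda L\ge1$. ∎

### C.4 Proof of Theorem 1(b) and (c)

First assume $m\ge1$ and (I) or (II). We show that every estimator has error at least $c\rho_0$, with probability at least $1/3$, for some $P$.

**Large $k$.** Independently for each $y$, draw $\mu_y$ from $|\xi|$. Under the hypothesis $\pm$, draw $p_y$ from $\omega_\pm$ if $\mu_y$ lies in the positive set of $\xi$, and from $\omega_\mp$ otherwise. Put $\Sigma=\sum_y\mu_y$ and $P(x,y)=\mu_yp_y(x)/\Sigma$. Then

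$$V_g=\frac12+\frac1\Sigma\sum_y\mu_yv(p_y).$$

The variable $\Sigma/(k\bar\mu)$ has mean 1. The variable $\sum_y\mu_yv(p_y)/(k\bar\mu\varepsilon)$ has means $b_\pm$, with $|b_\pm|\le C$ and $b_+-b_-\ge c$. Both variables have variance at most $CL^2/k$. So $(V_g-1/2)/\varepsilon-b_\pm$ tends to zero in probability as $k\to\infty$, uniformly in $n$ and $d$.

Suppose that for each $y$ we observe $\mathrm{Poi}(\mu_y)$ secrets from $p_y$. For one observable, the laws of the data under the two hypotheses differ in norm by

$$\sum_i\Big|\int\frac{e^{-\mu}\mu^i}{i!}\,d\xi\Big|\cdot\Big\|\int p^{\otimes i}d(\omega_+-\omega_-)\Big\|\le Ce^{-2L}.$$

Here Proposition 8 and marginalization handle $i\le j$, and Lemma 7 handles $i>j$. The laws of the full data therefore differ by at most $Cke^{-2L}\le C/k$.

Given the parameters, these data in random order are $\mathrm{Poi}(\Sigma)$ i.i.d. pairs from $P$. Since $k\bar\mu\ge2n\ge2k/L$, there are at least $n$ pairs with probability $1-o(1)$.

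Suppose an estimator had error below $(b_+-b_-)\varepsilon/4$ with probability above $2/3$ for every $P$. It would give a test whose two error probabilities sum to at most $2/3+o(1)$. This is impossible once $k$ exceeds a constant $k_0$.

**Bounded $k$.** For $k\le k_0$ we have $\rho_0^2\le C\min\{1,(\ln d)/n\}$. Use a single observable. Compare independent fair bits with the mixture in which one uniformly chosen bit has mean $1/2+b$, where

$$4b^2=\min\{1,\ln(1+d/16)/n\}.$$

The vulnerabilities differ by $b\ge c\rho_0$. The $\chi^2$ divergence between the laws of the data is $((1+4b^2)^n-1)/d\le1/16$. So under one of the hypotheses, the error is at least $b/2$ with probability at least $7/16$.

**Other parameters.** A lower bound for $d'\le d$ also holds for $d$, by setting the extra bits to zero. If $m\ge1$ and (I) fails, take

$$d'=\max\big\{2,\lfloor K^2/\ln^{18}(2d)\rfloor\big\}.$$

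Then $d'\le d$, case (I) holds for $d'$, and $\sqrt{d'}/K\ge c\ln^{-9}(2d)$.

If $m<1$, increase $n$ to $\lceil k/L\rceil$, which can only help the estimator. Then $m,K\in[1,2]$, and the case $d'=2$ gives a constant lower bound. This proves (b).

**Part (c).** If $z\le\ln^{-9}(2d)$, the first bound in (b) is at least $c\rho$. If $z\ge d^\gamma$, use the second bound and $\rho^2\le C\min\{1,(\ln d)/m\}$. This last inequality holds because either $z\le\sqrt d$ or $m<1$.

For the general bound, it remains to treat $z<d^{1/4}$. Then $d^{1/4}<K\le L$, and

$$\frac{\ln(1+z)}{\min\{z,\ln^{-9}(2d)\}}\le C\ln^{10}(2d)\le C\ln^{10}(2L).\qquad∎$$

## D Proof of Corollary 2

**Upper bound.** With $t=\ln(5/\delta)\le3+\sqrt k$, Theorem 1(a) gives error at most $C\rho$ with probability at least $1-\delta$. We have

$$\rho^2\le\frac{K\ln(1+\sqrt d/K)}{\lambda L},$$

and the numerator increases with $K$.

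Replacing $K$ by $L$ gives the first term of (2). Replacing it by $u=\sqrt{\lambda L}$ gives $\rho^2\le u^{-1}\ln(1+\sqrt d/u)$. Put $b=\varepsilon d^{1/4}$, and suppose $u\ge A\varepsilon^{-2}\ln(1+b)$ with $A\ge1$. Since $\ln(1+b)\ge b/(1+b)$, we get $1+\sqrt d/u\le(1+b)^2$. Hence $\rho^2\le2\varepsilon^2/A$, which gives the second term. Both terms are bounded below by a constant, so rounding $n$ up is harmless.

The upper bounds in (i)–(iii) follow from (2). For the lower bounds, let $n$ be at most $\beta$ times the claimed order, with $\beta\le1$ small.

**(i)** Here $z/m=\sqrt d/(\lambda L)\ge\varepsilon^2/\beta$. The hypothesis on $d$ gives

$$\lambda\ln^9(2d)\le\beta\varepsilon^{-2},\qquad\sqrt{\lambda L}\,\ln^9(2d)\le\sqrt\beta\,\varepsilon^{-2}.$$

So Theorem 1(b) gives $\varepsilon_0^2\ge c\min\{1,\varepsilon^2/\sqrt\beta\}$. This exceeds $\varepsilon^2$ for small $\beta$ and $\varepsilon$.

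**(ii)** Here $m\le\sqrt\beta\,\varepsilon^{-2}\ln d$ and $D\le d^{1/2-\gamma/6}$. If $\sqrt\beta\le\gamma/12$, then

$$K\le\min\{L,m\}\le D\max\{1,\sqrt\beta\ln d\}\le d^{1/2-\gamma/12}.$$

Thus $z\ge d^{\gamma/12}$. The second bound in Theorem 1(b) gives $\varepsilon_0^2\ge c_\gamma\min\{1,\varepsilon^2/\sqrt\beta\}$, which exceeds $\varepsilon^2$ for small $\beta$ and $\varepsilon$.

**(iii)** For $d\ge\varepsilon^{-6}$, apply (ii) with $\gamma=1$. For smaller $d$, the claimed order is $k/L$, up to constants depending on $\varepsilon$. A small $\beta=\beta(\varepsilon)$ then gives $m\le\ln^{-9}(2d)$ and $z\ge1$. By Theorem 1(b), $\varepsilon_0$ is at least a universal constant, and so it exceeds $\varepsilon$. ∎
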